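# Generic divergence of the self-adaptive viscosity Tseng method for non-Lipschitz moduli of continuity

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The visco-Cesàro means Tseng method of Arfat, Kumam, Khan and Ngiamsunthorn converges strongly when its single-valued operator is Lipschitz continuous. We show that no weaker modulus of continuity suffices. The failure occurs for unconstrained strongly convex minimization in the plane, with a constant anchor and no inertia, for all admissible parameters such that $\alpha_{n+1}/\alpha_n\to1$. If $\omega(t)/t\to\infty$ as $t\to0$, then for a Baire-generic function in a complete space of strongly convex $C^{1,\omega}$ functions, the iterates cluster both at the minimizer and at the anchor, which is not a solution. We also give a safeguard for the step size, without line search. For nonincreasing $(\alpha_n)$, it makes the full inertial method converge strongly for every uniformly continuous monotone operator on a Hilbert space.

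*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K15, 54E52.

*Key words and phrases.* Forward-backward-forward method, viscosity approximation, self-adaptive step size, modulus of continuity, Baire category.

## 1. INTRODUCTION

Throughout, $\mathcal H$ is a real Hilbert space, $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, and $B:\mathcal H\to\mathcal H$ is monotone and continuous. We look for a point of

$$\Gamma=(A+B)^{-1}(0)\cap\bigcap_{i=1}^N Fix(S_i),$$

which is assumed to be nonempty. The operators $S_i:\mathcal H\to\mathcal H$ are $\eta$-demimetric for some $\eta<1$, that is,

$$\langle x-z,x-S_ix\rangle\ge\tfrac{1-\eta}2\|x-S_ix\|^2\qquad(x\in\mathcal H,\ z\in Fix(S_i)),$$

and each $Id-S_i$ is demiclosed at the origin. The set $\Gamma$ is closed and convex [2, 10]. A contraction $h$ with constant $\lambda<1$ therefore selects a unique point $\bar x=P_\Gamma h(\bar x)$.

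Gibali and Thong [4] obtained strongly convergent versions of Tseng's splitting method [11] by anchoring it in the manner of Halpern [5] and Moudafi [6]. Arfat, Kumam, Khan and Ngiamsunthorn [1] added inertia and fixed point constraints:

$$\begin{cases}u_n=x_n+\xi_n(x_n-x_{n-1}),\\ v_n=(Id+\mu_nA)^{-1}(u_n-\mu_nBu_n),\\ w_n=v_n-\mu_n(Bv_n-Bu_n),\\ x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n-\beta_n)x_n+\frac{\beta_n}N\sum_{i=1}^N\big((1-\gamma_n)w_n+\gamma_nS_iw_n\big).\end{cases}\tag{1.1}$$

Put $r_n=\|u_n-v_n\|$ and $b_n=\|Bu_n-Bv_n\|$. Given $\mu_1>0$ and $\sigma\in(0,1)$, the step sizes follow the rule used in [4, 14]:

$$\mu_{n+1}=\min\{\mu_n,\ \sigma r_n/b_n\},\tag{1.2}$$

with $\mu_{n+1}=\mu_n$ if $b_n=0$. We call the parameters *admissible* if

- **(C1)** $\xi_n\in[0,1)$ and $\sum\xi_n\|x_n-x_{n-1}\|<\infty$;
- **(C2)** $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\beta_*:=\inf\beta_n>0$, and $\alpha_n+\beta_n\le1$ for large $n$;
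- **(C3)** $(\gamma_n)$ lies in a compact subset of $(0,1-\eta)$.

The main theorem of [1] states that $x_n\to\bar x$ when $B$ is Lipschitz continuous. It uses a slightly stronger form of (C2) and leaves the range of $\gamma_n$ implicit.

The Lipschitz constant does not appear in (1.2), so one may hope to weaken this hypothesis. Recent work supports that hope. The closest is that of Wang, Liu and Yang [12], who analyze a self-adaptive Tseng method without an anchor for uniformly continuous variational inequalities. Zhang [15] gives rates for Tseng's method and accelerated variants with Hölder operators. Ou, Themelis and Latafat [8] treat locally Lipschitz operators with a different adaptive method.

We prove that for (1.1)–(1.2) the Lipschitz modulus is the exact boundary in every dimension greater than one (Theorem 3.1 and Corollary 4.1). The counterexamples have $A=0$, $S_i=Id$, $\xi_n=0$ and constant $h$, and $B$ is the gradient of a strongly convex function. They exist for all sequences satisfying (C2) and $\alpha_{n+1}/\alpha_n\to1$, and they are generic in a space defined below. On the same functions, the method converges if the anchor is removed. Thus the device introduced to strengthen convergence is what destroys it. To our knowledge this has not been observed before. Theorem 3.2 shows that, for nonincreasing $(\alpha_n)$, one extra term in (1.2) repairs the method for all uniformly continuous $B$.

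The failure is caused by a collapse of the step size to a value far below $\alpha_n$, after which the anchor carries the iterates away. Such a collapse is not easy to produce. The anchor normally keeps $r_n$ of order $\alpha_n$, and then uniform continuity gives $r_n/b_n\gg\alpha_n$. We use a transversal instability, invisible to (1.2) until a chosen time, to throw the orbit behind the solution. The anchor then pulls an iterate exactly onto the solution, where arbitrarily large curvature can be inserted.

Baire's theorem is a familiar tool for proving generic convergence [9]. Planar convex counterexamples to other algorithms were constructed, by different means, by Bolte and Pauwels [3]. Our safeguard is in the spirit of the additive tolerance in Nesterov's universal methods [7].

Section 2 collects the tools and Section 3 proves the two theorems. Section 4 gives applications. Section 5 shows that both the anchor and the second dimension are needed in Theorem 3.1.

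## 2. PRELIMINARIES

The operator $A+B$ is maximal monotone, so its graph is sequentially weak–strong closed [2].

**Lemma 2.1** ([13]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\psi_n)a_n+\psi_nc_n+d_n$ for large $n$, where $\psi_n\in(0,1)$, $\sum\psi_n=\infty$, $\limsup c_n\le0$, $d_n\ge0$ and $\sum d_n<\infty$. Then $a_n\to0$.*

The next fact is standard and follows by cutting a segment into short pieces.

**Lemma 2.2.** *If $B$ is uniformly continuous on $\mathcal H$, then for every $\varepsilon>0$ there is $\rho_\varepsilon$ such that $\|Bx-Bx'\|\le\varepsilon+\rho_\varepsilon\|x-x'\|$ for all $x,x'$.*

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,\infty)$ that vanishes exactly at $0$. By concavity, either $\omega(t)=O(t)$, or $\omega(t)/t\to\infty$ as $t\to0$. In the second case we call $\omega$ *non-Lipschitz*. Fix such a modulus. The $C^1$ functions on $\mathbb R^2$, taken modulo constants, for which

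$$\|f\|_\omega=\|\nabla f(0)\|+\sup_{0<\|x-x'\|\le1}\frac{\|\nabla f(x)-\nabla f(x')\|}{\omega(\|x-x'\|)}$$

is finite form a Banach space. Convergence in this space implies uniform convergence of gradients on bounded sets.

Let $\mathcal L$ be the set of functions that have a Lipschitz gradient and are strongly convex with some constant greater than $1$. Let $X_\omega$ be the closure of $\mathcal L$. It is a complete metric space of $1$-strongly convex functions.

**Lemma 2.3.** *If the gradients $\nabla g_k$ have a common Lipschitz constant $\Lambda$ and tend to $0$ uniformly, then $\|g_k\|_\omega\to0$.*

*Proof.* At distance $t$, the quotient in the norm is at most $\min\{\Lambda t,2\sup\|\nabla g_k\|\}/\omega(t)$. Use the first bound for small $t$ and the second for the remaining $t$. □

We write $H_\delta$ for the Huber function: $H_\delta(t)=t^2/2$ for $|t|\le\delta$, and $H_\delta(t)=\delta|t|-\delta^2/2$ otherwise. Its derivative is $1$-Lipschitz and bounded by $\delta$. By Lemma 2.3, any fixed multiple of $H_\delta(\|\cdot\|)$ tends to $0$ in norm as $\delta\to0$.

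**Lemma 2.4.** *Let $g$ be convex with $\rho$-Lipschitz gradient and $\min g=g(0)=0$. There are convex functions $g_t$, $t>0$, with Lipschitz gradients, that vanish near $0$ and satisfy $\nabla g_t(x)\in[0,1]\cdot\nabla g(x)$ for all $x$, and $\|g_t-g\|_\omega\to0$ as $t\to0$.*

*Proof.* Let $g_t=\psi\circ g$, where $\psi(0)=0$ and $\psi'(r)=\min\{1,(r/t-1)_+\}$. Since $\|\nabla g\|^2\le2\rho g$, the gradient $\psi'(g)\nabla g$ is $5\rho$-Lipschitz and differs from $\nabla g$ by at most $2\sqrt{\rho t}$. Apply Lemma 2.3. □

## 3. MAIN RESULTS

With $A=0$, $B=\nabla f$, $S_i=Id$, $\xi_n=0$ and $h\equiv p$, the method (1.1) becomes

$$v_n=x_n-\mu_n\nabla f(x_n),\qquad x_{n+1}=\alpha_np+(1-\alpha_n)x_n-\beta_n\mu_n\nabla f(v_n).\tag{3.1}$$

**Theorem 3.1.** *Let $\omega$ be a non-Lipschitz modulus. Fix $p,x_1\in\mathbb R^2$, $\mu_1>0$, $\sigma\in(0,1)$, and sequences satisfying (C2) and $\alpha_{n+1}/\alpha_n\to1$. For every $f$ in a dense $G_\delta$ subset of $X_\omega$, the sequence generated by (3.1) and (1.2) has the following properties:*

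1. *the minimizer of $f$ differs from $p$ and is a cluster point of $(x_n)$;*
2. *for every $\varepsilon>0$, the set $\{n:\|x_n-p\|<\varepsilon\}$ has upper density one.*

*In particular, $(x_n)$ does not converge.*

For the positive result, fix $\zeta\ge0$ and replace (1.2) by

$$\mu_{n+1}=\min\Big\{\mu_n,\ \max\big\{\sigma r_n/b_n,\ \sqrt{\zeta\alpha_n/b_n}\big\}\Big\},\tag{3.2}$$

again with $\mu_{n+1}=\mu_n$ if $b_n=0$. The choice $\zeta=0$ gives (1.2).

**Theorem 3.2.** *In the setting of Section 1, let $B$ be uniformly continuous on $\mathcal H$ and let the parameters be admissible. The sequence generated by (1.1) and (3.2) is bounded. It converges strongly to $\bar x$ whenever $\alpha_n/\mu_n^2\to0$. This condition holds in each of the following cases:*

1. *$B$ is Lipschitz continuous;*
2. *$\zeta>0$ and $(\alpha_n)$ is nonincreasing.*

Theorem 3.2 is proved at the end of this section, independently of the lemmas below. Until then the data of Theorem 3.1 are fixed. We call $x_1,v_1,x_2,v_2,\dots$ the *query points* of $f$.

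**Lemma 3.3.** *If $\nabla f(x_j)\ne0$ for all $j<n$, then $x_j,v_j,\mu_j$, for $j\le n$, are continuous at $f$ as functions on $X_\omega$.*

*Proof.* For $j<n$ we have $r_j>0$, so (1.2) reads $\mu_{j+1}=\mu_j/\max\{1,\mu_jb_j/(\sigma r_j)\}$. The claim follows by induction. □

**Lemma 3.4.** *Let $f\in\mathcal L$ and $n\ge1$. There is a smooth compactly supported $\varphi$, arbitrarily small in $C^2$, such that $f+\varphi\in\mathcal L$ and none of the first $2n$ query points of $f+\varphi$ is its minimizer.*

*Proof.* Suppose that the first $k$ query points are distinct. A small bump supported near the $k$th point changes the gradient there by any sufficiently small vector $e$, and leaves the first $k$ points in place. It moves the next query point by $-\mu_je$ or $-\beta_j\mu_je$, for the appropriate $j$. Choose $e$ so that the new gradient is nonzero and the next point differs from its predecessors. Do this for $k=1,\dots,2n$. □

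The next lemma is the main part of the argument.

**Lemma 3.5.** *The functions $f\in\mathcal L$ for which some $x_m$ equals the minimizer of $f$ are dense in $X_\omega$.*

*Proof.* Suppose that a nonempty open set $\mathcal U\subset X_\omega$ contains no such function. After shrinking $\mathcal U$, we may assume that $\nabla f(p)\ne0$ for all $f\in\mathcal U$. By Lemma 3.3, all iterates and step sizes are continuous at every member of $\mathcal U\cap\mathcal L$. By Theorem 3.2, the query points of every member of $\mathcal L$ converge to its minimizer.

**Step 1. A normal form near the minimizer.**

In Euclidean coordinates $x=(s,y)$, put

$$q(s,y)=\tfrac14(s^2+y^2)+\tfrac18\big[(s+y)_+^2+(s-y)_+^2\big].$$

The Hessians of the quadratic pieces of $q$ have spectrum in $[\frac12,1]$, and $\nabla q(x)=x$ on the cone $|y|\le s$. Moreover,

$$\partial_yq=\vartheta y,\qquad\partial_sq=\vartheta's+\tfrac14(|y|-|s|)_+,\tag{3.3}$$

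where $\vartheta,\vartheta'\in[\frac12,1]$ depend on the point.

We find $f\in\mathcal U\cap\mathcal L$, and coordinates in which $p=(P,0)$ with $P>0$, such that:

- (a) $f=Lq$ on a disc $D$ centered at $0$, for some $L\in(2,4)$;
- (b) no query point is $0$;
- (c) the step size is eventually a constant $\mu$, and $\kappa:=\mu L<\sigma/10$.

Take a member of $\mathcal U\cap\mathcal L$ with $\rho$-Lipschitz gradient and minimizer $x^*$. Choose $L_1\ge40$ with $\sigma(\rho+L_1+3)<L_1$, and add $L_1H_\delta(\|\cdot-x^*\|)$. For small $\delta$ the sum stays in $\mathcal U$. Its query points tend to $x^*$, so eventually $b_j>L_1r_j>0$. Hence $\mu_J<\sigma/L_1$ for some $J$.

Lemma 3.4 now gives $\tilde f\in\mathcal U\cap\mathcal L$ with $(\rho+L_1+1)$-Lipschitz gradient, such that $\mu_J<\sigma/L_1$ and no $x_j,v_j$ with $j\le J$ is the minimizer. Put the origin at this minimizer, and direct the $s$-axis towards $p$. Write $\tilde f=\frac\ell2\|x\|^2+g$, with $\ell\in(1,2)$ and $g$ convex. With $g_t$ from Lemma 2.4, set

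$$f=\tfrac\ell2\|x\|^2+g_t+\tfrac\ell2\big[H_t((s+y)_+)+H_t((s-y)_+)\big].$$

Then (a) holds with $L=2\ell$. For small $t$, we have $f\in\mathcal U$, $\mu_J<\sigma/L_1$, and $x_j,v_j\ne0$ for $j\le J$.

Also $\|\nabla f(x)\|\le(\rho+L_1+3)\|x\|$. Every $x_j$ is nonzero by the choice of $\mathcal U$, so $\mu_j\|\nabla f(x_j)\|<\|x_j\|$ for $j\ge J$. This proves (b). Finally, $\nabla f$ is $L$-Lipschitz on $D$ and $\mu_JL<\sigma/10$, which gives (c).

We record the behavior of any sequence $x_j=(s_j,y_j)$ that follows (3.1), from some index on, for the function $Lq$ and the constant step $\mu$. By (3.3),

$$y_{j+1}=m_jy_j,\qquad s_{j+1}=m_j'(s_j)+\alpha_jP+O(|y_j|),$$

where $m_j$ and $m_j'$ act by multiplication and lie in $[\frac12,1-\beta_*\kappa/4]$ for large $j$. Since $\alpha_{j+1}/\alpha_j\to1$, every geometrically decaying sequence is $o(\alpha_j)$. Solving the two recursions gives

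$$y_j=o(\alpha_j),\qquad P\alpha_j/3\le s_j\le C\alpha_j\quad\text{for large }j.\tag{3.4}$$

These estimates are uniform over bounded sets of starting points at a given starting index.

**Step 2. Steering the orbit to either side of the axis.**

Choose a smooth function $\varphi$ with compact support in $\{s>1-\kappa/4\}$, such that $\partial_y\varphi\ge0$ for $|y|\le1$ and $\partial_y\varphi=1$ near the segment $[1,1+\kappa/2]\times\{0\}$. A product of $y$ with two cutoff functions will do. Put

$$f_\theta(x)=f(x)+\theta\varepsilon t^2\varphi(x/t),\qquad\theta\in[-1,1].$$

We choose $\varepsilon$ small first, and then $t$ small. The functions $f_\theta$ then have a common strong convexity constant greater than $1$, minimizer $0$, and $2L$-Lipschitz gradients on $D$. They belong to $\mathcal U$ by Lemma 2.3.

Write $x_j^\theta,v_j^\theta$ for their query points, and $x_j,v_j$ for those of $f$. Fix a large index beyond which the latter lie in $\frac12D$ and the step is $\mu$. By (b), for small $t$ the orbits agree up to that index.

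The map $x\mapsto x-\kappa\nabla q(x-\kappa\nabla q(x))$ is continuous and piecewise linear. Its Jacobians have the form $I-\kappa Q_1+\kappa^2Q_1Q_2$, where $Q_1,Q_2$ are Hessians of $q$. It is therefore a $(1-\kappa/4)$-contraction, and each later step of the unperturbed iteration contracts by $1-\beta_*\kappa/4$. Since $2\kappa<\sigma$, induction shows that the perturbed orbits remain in $D$, keep the step $\mu$, and satisfy

$$\|x_j^\theta-x_j\|+\|v_j^\theta-v_j\|\le C\varepsilon t,\tag{3.5}$$

with $C$ independent of $\varepsilon,t,\theta,j$. All their query points are nonzero, by (b), the choice of $\mathcal U$, and $2\kappa<1$.

Let $\tau(t)$ be the last index with $s_j\ge t$. Put $n=\tau(t)$ and $k=\tau((1+\kappa/2)t)$. The difference $n-k$ is unbounded as $t\to0$. Otherwise $\tau(t)=O(\log(1/t))$, and $s_j$ would decay geometrically, contrary to (3.4). Choose $t$ small with $n-k$ large.

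For $j>k$ we have $y_j=o(t)$, and the first coordinate of $v_j=(1-\kappa)x_j$ is less than $(1-\kappa/2)t$. By (3.5), $v_j^\theta/t$ lies outside the support of $\varphi$, and $|y_j^\theta|\le t$. Thus, for $j>k$,

$$y_{j+1}^\theta=m_jy_j^\theta+\theta\varepsilon t\,\beta_j\mu\kappa\vartheta_j\,\partial_y\varphi(x_j^\theta/t),$$

with $m_j\in[\frac12,1-\beta_*\kappa/4]$ and $\vartheta_j\in[\frac12,1]$. The factor $\partial_y\varphi(x_j^\theta/t)$ is nonnegative. It equals $1$ at $j=n$, because $t\le s_n<(1+\kappa/2)t$. For $\theta=\pm1$ we obtain

$$\theta y_{n+1}^\theta\ge\tfrac12\varepsilon t\beta_*\mu\kappa-(1-\beta_*\kappa/4)^{n-k}t>0,$$

and this sign persists at all later times.

By (3.5), all the perturbed orbits eventually stay in the disc of radius $t/2$, where $f_\theta=Lq$. So (3.4) applies uniformly in $\theta$. We can therefore fix $n_0$, as large as we please, such that

$$0<s_{n_0}^\theta<t/4\quad\text{for all }\theta,\qquad y_{n_0}^{-1}<0<y_{n_0}^{1}.\tag{3.6}$$

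We take $n_0$ so large that $\alpha_j\le\min\{1/4,\ \beta_*\kappa t/(16P)\}$ for $j\ge n_0$.

**Step 3. An instability that the step size rule does not detect.**

Put

$$F_\theta(s,y)=f_\theta(s,y)+\Lambda H_\delta(y).$$

We choose $\Lambda$ large, then $\delta$ small, and then an index $n_1$ large. Below, the constants $c,C>0$ and those in $O(\cdot)$ do not depend on $\Lambda,\delta,n_1,\theta$. The symbol $o(\cdot)$ refers to $\Lambda\to\infty$, with $\delta$ and $n_1$ chosen accordingly, and is uniform in $\theta$.

For small $\delta$, the functions $F_\theta$ lie in $\mathcal U\cap\mathcal L$ and have minimizer $0$. By continuity and the compactness of $[-1,1]$, their orbits satisfy (3.6), their steps at time $n_0$ lie in $[\mu/2,2\mu]$, and their earlier query points are bounded away from $0$.

From now on all iterates refer to $F_\theta$. We write $\mu$ for its step at time $n_0$, which is continuous in $\theta$, and put $\kappa=\mu L<\sigma/5$ and $K=\mu(L+\Lambda)$.

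On the convex set $R=\{\|x\|\le t/2,\ |y|\le\delta\}$ we have $\nabla F_\theta=L\nabla q+(0,\Lambda y)$. As long as the step is $\mu$ and the query points lie in $R\cap\{|y|\le s\}$, the iteration is

$$\begin{aligned}v_j&=\big((1-\kappa)s_j,\ (1-K)y_j\big),\\ s_{j+1}&=\big(1-\alpha_j-\beta_j\kappa(1-\kappa)\big)s_j+\alpha_jP,\\ y_{j+1}&=M_jy_j,\qquad M_j=1-\alpha_j+\beta_jK(K-1)\ge\beta_*K^2/2>1.\end{aligned}\tag{3.7}$$

Choose $n_1$ among the infinitely many indices with $\alpha:=\alpha_{n_1}=\min_{j\le n_1}\alpha_j$. For large $n_1$, the solution of (3.7) starting at $x_{n_0}$ satisfies

$$P\alpha\le s_j<t/4\quad(n_0\le j\le n_1),\qquad s_{n_1}\le C\alpha.\tag{3.8}$$

Fix $c_0>0$, independent of $\Lambda$, with $c_0\le\beta_*\sigma\kappa P/4$ for all $\theta$. The function

$$Y(\theta)=y_{n_0}\prod_{j=n_0}^{n_1-1}M_j$$

is continuous. By (3.6), $Y(-1)<0$, and $Y(1)>c_0\alpha$ for large $n_1$. Hence there is an interval $I=[\theta_-,\theta_+]$ on which

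$$Y(\theta_-)=\Lambda^{-3/4}\alpha\ \le\ Y(\theta)\ \le\ c_0\alpha=Y(\theta_+).\tag{3.9}$$

For $\theta\in I$, the actual orbit follows (3.7) up to $x_{n_1}$, with no change of step. Indeed, for $n_0\le j<n_1$, the solution of (3.7) has $|y_j|\le2c_0\alpha/(\beta_*K^2)$. Thus $x_j$ and $v_j$ lie in $R\cap\{|y|\le s\}$. Since $r_j\ge\kappa P\alpha$,

$$\mu b_j\le\kappa r_j+K^2|y_j|\le\kappa r_j+\tfrac12\sigma\kappa P\alpha\le\sigma r_j.$$

The assertion follows by induction.

**Step 4. The orbit goes behind the minimizer and returns.**

Let $\theta\in I$. The point $x_{n_1}=(s_{n_1},Y)$ is still in the cone, so

$$v_{n_1}=\big((1-\kappa)s_{n_1},\ -(K-1)Y\big).$$

By (3.9), $\alpha=o(\Lambda Y)$. Hence $r_{n_1}=(1+o(1))KY$, and

$$b_{n_1}\ge\Lambda KY-Lr_{n_1}=(1-o(1))\Lambda r_{n_1}.$$

By (3.3) and (3.8), $s_{n_1+1}=-\frac14\beta_{n_1}\kappa(K-1)Y+O(\alpha)$. Consequently

$$-C\Lambda Y\le s_{n_1+1}\le-c\Lambda Y,\qquad|y_{n_1+1}|\le C\Lambda^2Y.\tag{3.10}$$

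Put $T=\lceil\sqrt\Lambda\rceil$ and $m=n_1+1+T$. Taking $n_1$ large, we have $\alpha\le1/\Lambda$ and $\alpha_j=(1+o(1))\alpha$ for $n_1\le j\le m$. The estimates of this step show inductively that the query points from $x_{n_1}$ to $x_m$ have norm $O(\Lambda^2\alpha)$. They therefore lie in $R$ for large $n_1$.

The gradient is $(L+\Lambda)$-Lipschitz on $R$. Together with the lower bound on $b_{n_1}$, this gives $\mu_j\Lambda=\sigma+o(1)$ for $n_1<j<m$. For these $j$, the second coordinate of $v_j$ is $(1-\sigma+o(1))y_j$, and

$$|y_{j+1}|=\big(1-\beta_j\sigma(1-\sigma)+o(1)\big)|y_j|\le(1-c)|y_j|.\tag{3.11}$$

The first coordinate of $v_j$ is $O(|s_j|+|y_j|/\Lambda)$. Thus (3.3) yields

$$s_{j+1}=s_j+\alpha_jP-e_j+O\Big(\frac{|s_j|}\Lambda+\frac{|y_j|}{\Lambda^2}\Big),\qquad0\le e_j\le\frac{C|y_j|}\Lambda.\tag{3.12}$$

By (3.10) and (3.11), $\sum_{n_1<j<m}|y_j|\le C\Lambda^2Y$. Since $T/\Lambda\to0$, summing (3.12) first gives $|s_j|\le C(\Lambda Y+T\alpha)$, and then

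$$s_m=s_{n_1+1}+TP\alpha-E+o(\Lambda Y+T\alpha),\qquad0\le E\le C\Lambda Y.$$

At $\theta_-$ we have $\Lambda Y=o(T\alpha)$, so $s_m>0$. At $\theta_+$ we have $T\alpha=o(\Lambda Y)$, so $s_m<0$ by (3.10). By continuity there is $\theta\in I$ with $s_m=0$. Fix this $\theta$. Then

$$\|x_m\|\le C\Lambda^2(1-c)^T\alpha.\tag{3.13}$$

We claim that every query point preceding $x_m$ has norm at least $c_1\alpha$, with $c_1>0$ independent of $\Lambda$.

- For indices below $n_0$, this holds because $n_1$ is large.
- For $n_0\le j\le n_1$, it follows from (3.8) and the formula for $v_j$.
- Let $n_1<j<m$ and suppose that $\|x_j\|\le P\alpha/4$. For $j\le i<m$, (3.11) and (3.12) give $|y_i|\le P\alpha/4$ and $|s_i|\le CT\alpha$. Hence $s_{i+1}-s_i=(1+o(1))P\alpha$, which forces $s_m>0$. Thus $\|x_j\|>P\alpha/4$, and $\|v_j\|\ge(1-\sigma-o(1))\|x_j\|$.

**Step 5. Moving the minimizer onto the orbit.**

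Let $\chi$ be a smooth function supported in the open unit disc and equal to $1$ on the disc of radius $1/2$. Set

$$F(x)=F_\theta(x)-\chi\big(x/(c_1\alpha)\big)\langle\nabla F_\theta(x_m),x\rangle.$$

By (3.13), the Hessian of the correction has norm at most

$$C\|\nabla F_\theta(x_m)\|/\alpha\le C\Lambda^3(1-c)^T=o(1).$$

The functions $F_\theta$ have a strong convexity constant greater than $1$ that is independent of $\Lambda$ and $\theta$. Hence $F\in\mathcal L$. The gradient of the correction is $O(\alpha)$, and $\{F_\theta:|\theta|\le1\}$ is a compact subset of $\mathcal U$ that does not depend on $n_1$. By Lemma 2.3, $F\in\mathcal U$ for large $n_1$.

The correction vanishes near all query points preceding $x_m$, so the $m$th iterate of $F$ is still $x_m$. Since $\|x_m\|<c_1\alpha/2$, we have $\nabla F(x_m)=0$. This contradicts the choice of $\mathcal U$. □

**Proof of Theorem 3.1.** For $k\ge1$, let $\mathcal O_k$ consist of those $f\in X_\omega$ for which there are $n\ge k$ and $m<n$ with

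$$\nabla f(x_j)\ne0\ \ (j\le kn),\qquad\|\nabla f(x_m)\|<\tfrac1k,\qquad\|x_j-p\|<\tfrac1k\ \ (n\le j\le kn).$$

This set is open by Lemma 3.3.

**Step 1. The set $\mathcal O_k$ is dense.** By Lemma 3.5, it is enough to approximate a function $f\in\mathcal L$ whose orbit reaches its minimizer. Place the minimizer at $0$, and let $m$ be the first index with $x_m=0$. Choose $n>\max\{m,k\}$ with

$$\|p\|\prod_{i=m}^{n-1}(1-\alpha_i)<1/k.$$

Let $\chi\ge0$ be a smooth cutoff function, equal to $1$ near $0$, whose compact support contains no nonzero query point preceding $x_m$. Put $W(x)=\Lambda\chi(x)H_\delta(\|x\|)$. For fixed $\Lambda$, we have $\|W\|_\omega\to0$ as $\delta\to0$, and the Hessian of $W$ is bounded below by $-O(\Lambda\delta)$. For small $\delta$, therefore, $f+W\in\mathcal L$. This function has the same orbit as $f$ up to $x_m$, and it is $(\Lambda+1)$-strongly convex near $0$.

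Now add a function $\varphi$ from Lemma 3.4, so that the gradient does not vanish at $x_1,\dots,x_{kn}$. As $\varphi\to0$, Lemma 3.3 gives $x_m\to0$ and $v_m\to0$, and hence $x_{m+1}\to\alpha_mp$. Since $x_m\ne v_m$, for small $\varphi$ we have $b_m\ge\Lambda r_m>0$. Thus

$$\mu_j\le\sigma/\Lambda\qquad(j>m).$$

We may also arrange that $\sup\|\nabla(W+\varphi)\|\le1$. Let $\Lambda\to\infty$, choosing $\delta$ and $\varphi$ small enough for each $\Lambda$. Then $f+W+\varphi\to f$, the gradient at $x_m$ tends to $0$, and (3.1) gives

$$x_j-p\longrightarrow-p\prod_{i=m}^{j-1}(1-\alpha_i)\qquad(m<j\le kn).$$

Hence $f+W+\varphi\in\mathcal O_k$ for large $\Lambda$.

**Step 2. Conclusion.** The set $\mathcal O_0=\{f:\nabla f(p)\ne0\}$ is open, and adding small linear functions shows that it is dense. By Baire's theorem, $\bigcap_{k\ge0}\mathcal O_k$ is a dense $G_\delta$.

For $f$ in this intersection, the numbers $\|\nabla f(x_j)\|$ are positive and have infimum zero. They therefore tend to zero along a subsequence. Strong convexity gives assertion 1. Assertion 2 follows from the definition of $\mathcal O_k$ by letting $k\to\infty$. □

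**Proof of Theorem 3.2.**

**Step 1. An estimate for the splitting step.** The vector

$$g_n=\frac{u_n-w_n}{\mu_n}=\frac{u_n-v_n}{\mu_n}+Bv_n-Bu_n$$

belongs to $(A+B)v_n$, so $\langle g_n,v_n-\bar x\rangle\ge0$. Expanding the squares gives Tseng's inequality

$$\|w_n-\bar x\|^2\le\|u_n-\bar x\|^2-r_n^2+\mu_n^2b_n^2.$$

The numbers $e_n=\mu_n^2-\mu_{n+1}^2$ are nonnegative and summable. By (3.2),

$$\mu_n^2b_n^2\le\sigma^2r_n^2+\zeta\alpha_nb_n+e_nb_n^2.$$

Lemma 2.2 gives $b_n^2\le2+2\rho_1^2r_n^2$, and $b_n\le2\varepsilon+\rho_\varepsilon^2r_n^2/(4\varepsilon)$ for every $\varepsilon>0$. Since $\alpha_n\to0$ and $e_n\to0$, there are $\varepsilon_n\ge0$ with $\varepsilon_n\to0$ such that, for large $n$,

$$\|w_n-\bar x\|^2\le\|u_n-\bar x\|^2-\tfrac{1-\sigma^2}2r_n^2+\zeta\varepsilon_n\alpha_n+2e_n.\tag{3.14}$$

**Step 2. Boundedness.** Put

$$a_n=\|x_n-\bar x\|^2,\qquad d_n=\|u_n-x_n\|,\qquad D_n=r_n^2+\sum_{i=1}^N\|w_n-S_iw_n\|^2.$$

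Then $\sum d_n<\infty$ and $\|u_n-\bar x\|^2\le(1+d_n)a_n+d_n+d_n^2$. The demimetric inequality gives

$$\|(1-\gamma_n)w_n+\gamma_nS_iw_n-\bar x\|^2\le\|w_n-\bar x\|^2-\gamma_n(1-\eta-\gamma_n)\|w_n-S_iw_n\|^2.$$

Define $z_n$ by $x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)z_n$. By convexity, (C2), (C3) and (3.14), there are $c>0$ and a summable sequence $e_n'\ge0$ such that, for large $n$,

$$\|z_n-\bar x\|^2\le(1+d_n)a_n-2cD_n+\zeta\varepsilon_n\alpha_n+e_n'.\tag{3.15}$$

For $\lambda_1\in(\lambda^2,1)$ we have $\|h(x_n)-\bar x\|^2\le\lambda_1a_n+C$. A second use of convexity gives, for a suitable constant $C'$,

$$a_{n+1}\le(1+d_n)\max\{a_n,C'\}+e_n'.$$

Thus $(x_n)$ is bounded.

**Step 3. Convergence when $\alpha_n/\mu_n^2\to0$.** We have

$$a_{n+1}\le\alpha_n\lambda^2a_n+(1-\alpha_n)\|z_n-\bar x\|^2+2\alpha_n\langle h(\bar x)-\bar x,x_{n+1}-\bar x\rangle.$$

Together with (3.15), this gives

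$$a_{n+1}\le\big(1-(1-\lambda^2)\alpha_n\big)a_n+\alpha_nc_n+e_n''$$

for large $n$, where $e_n''\ge0$ is summable and

$$c_n=2\langle h(\bar x)-\bar x,x_{n+1}-\bar x\rangle+\zeta\varepsilon_n-cD_n/\alpha_n.$$

Suppose that $c_n$ is bounded below by a positive number along a subsequence. Along this subsequence $D_n=O(\alpha_n)$. Hence $r_n/\mu_n\to0$ and $b_n\to0$, so $g_n\to0$. Also $w_n-S_iw_n\to0$, and the differences between $x_n,u_n,v_n,w_n,x_{n+1}$ tend to zero.

Pass to a further subsequence on which these points converge weakly to some $x^*$. Closedness of the graph of $A+B$ and demiclosedness give $x^*\in\Gamma$. Along this subsequence,

$$\limsup c_n\le2\langle h(\bar x)-\bar x,x^*-\bar x\rangle\le0,$$

a contradiction. Therefore $\limsup c_n\le0$, and Lemma 2.1 gives $a_n\to0$.

**Step 4. The two cases.** If $B$ is $\rho$-Lipschitz, then $\mu_n\ge\min\{\mu_1,\sigma/\rho\}$, which settles case 1.

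In case 2 we may assume that the step decreases infinitely often. At each index where it decreases,

$$\frac{\alpha_n}{\mu_{n+1}^2}=\min\Big\{\frac{\alpha_nb_n^2}{\sigma^2r_n^2},\frac{b_n}\zeta\Big\}\le\max\Big\{\frac{4\rho_\varepsilon^2\alpha_n}{\sigma^2},\frac{2\varepsilon}\zeta\Big\},$$

because $b_n\ge2\varepsilon$ implies $b_n\le2\rho_\varepsilon r_n$. Since $\varepsilon$ is arbitrary, the left side tends to zero along these indices. Between them the step is constant and $\alpha_n$ does not increase. Hence $\alpha_n/\mu_n^2\to0$. □

## 4. APPLICATIONS

**The exact continuity requirement.** We say that $B$ *has modulus $\omega$* if, for some $C$, we have $\|Bx-Bx'\|\le C\omega(\|x-x'\|)$ whenever $\|x-x'\|\le1$.

**Corollary 4.1.** *Let $\dim\mathcal H\ge2$ and let $\omega$ be a modulus. Fix $\mu_1>0$, $\sigma\in(0,1)$, and sequences satisfying (C2), (C3) and $\alpha_{n+1}/\alpha_n\to1$. Consider all problems of Section 1 in which $B$ has modulus $\omega$, all starting points, and all inertial parameters satisfying (C1). The following are equivalent:*

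1. *the method (1.1)–(1.2) always converges strongly to $\bar x$;*
2. *it always converges weakly;*
3. *$\omega(t)=O(t)$.*

*Proof.* Under condition 3, $B$ is Lipschitz, so Theorem 3.2 gives condition 1. Condition 1 implies condition 2. If condition 3 fails, take $f$ from Theorem 3.1 on a plane in $\mathcal H$, and add $\frac12\|\cdot\|^2$ on the orthogonal complement. The iterates stay in the plane and have two cluster points. □

The counterexample also applies to the viscosity and Mann type schemes of [4]. With a constant contraction, the first is (3.1) with $\beta_n=1-\alpha_n$. The second is (3.1) with $p=0$.

**Convex minimization problems.** Theorem 4.5 of [1] applies (1.1) with $B=\nabla f$ and $A=\partial g$. By Theorem 3.1, its Lipschitz hypothesis cannot be replaced by a non-Lipschitz modulus, even when $g=0$ and $f$ is strongly convex. By Theorem 3.2, uniform continuity of $\nabla f$ is enough if one uses (3.2) with $\zeta>0$, admissible parameters and nonincreasing $(\alpha_n)$. The safeguard needs no additional operator evaluations.

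**Cesàro means of the iterates.** Averaging does not remove the failure. For the functions of Theorem 3.1, the orbit is bounded by Theorem 3.2. Assertion 2 of Theorem 3.1 then shows that $p$ is a cluster point of $\frac1n\sum_{j\le n}x_j$. These means therefore do not converge to the minimizer.

## 5. EXAMPLES

**Example 5.1** (Almost Lipschitz gradients). Take $\omega(t)=t\log(e/t)$, $\alpha_n=1/(n+1)$ and $\beta_n=n/(2(n+1))$. Theorem 3.1 gives divergent instances arbitrarily close to $\|x\|^2$ in $X_\omega$. On bounded sets, their gradients are Hölder continuous with every exponent less than $1$. With the rule (3.2) and any $\zeta>0$, the method converges on all of them.

**Example 5.2** (Removing the anchor). Let $f\in X_\omega$, and run (3.1) and (1.2) with $\alpha_n=0$ and $\beta_n\in[\beta_*,1]$. This is an unanchored iteration of the kind studied in [12], and it converges to the minimizer $\bar x$.

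Indeed, (3.14) with $\zeta=0$ does not involve $\alpha_n$. It gives

$$a_{n+1}\le a_n-\tfrac12\beta_*(1-\sigma^2)r_n^2+2e_n$$

for large $n$. Hence $(a_n)$ converges, $r_n\to0$ and $b_n\to0$. If the step is eventually constant, then $\|\nabla f(x_n)\|=r_n/\mu_n\to0$. Otherwise $r_n/\mu_n<b_n/\sigma$ infinitely often. In both cases a subsequence tends to $\bar x$, so $a_n\to0$.

**Example 5.3** (The real line). Theorem 3.1 is false in dimension one. Let $f:\mathbb R\to\mathbb R$ be $1$-strongly convex, and let $f'$ have modulus $t^\nu$ with $2/3<\nu<1$. Let $(\alpha_n)$ be nonincreasing, assume (C2) with $\alpha_n+\beta_n\le1$ for all $n$, and start at $x_1=p$. If $p$ is the minimizer, the orbit is constant. Otherwise we may suppose that the minimizer is $0$ and that $p>0$.

If $x_n>0$, then $w_n=x_n-\mu_nf'(v_n)$ is at least $v_n$ when $v_n\ge0$, and at least $x_n$ when $v_n<0$. Thus $x_{n+1}\ge\alpha_np$. It follows that $r_n\ge\mu_n\alpha_np$ for all $n$. Moreover,

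$$\mu_{n+1}\ge\min\big\{\mu_n,\ (\sigma/C)\min\{1,r_n\}^{1-\nu}\big\}.$$

Induction gives $\mu_n\ge c\,\alpha_n^{(1-\nu)/\nu}$ for a sufficiently small $c>0$. Since $(1-\nu)/\nu<1/2$, we have $\alpha_n/\mu_n^2\to0$, and Theorem 3.2 gives convergence.

**Conclusion.** In dimension at least two, the convergence theorem of [1] cannot be extended to any non-Lipschitz modulus while the rule (1.2) is retained. With the rule (3.2), $\zeta>0$ and nonincreasing $(\alpha_n)$, it extends to all uniformly continuous monotone operators. The counterexamples come from a category argument and are not given in closed form. We have not determined whether generic divergence persists for a prescribed nonzero inertial rule, or without the condition $\alpha_{n+1}/\alpha_n\to1$.
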